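# On the Role of the Ambient Dimension in Generative Adversarial Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative Adversarial Networks (GANs) and Bidirectional GANs (BiGANs) are said to escape the curse of dimensionality when the exponent of the sample size $n$ in their error does not involve the ambient dimension $d$. Such guarantees hold $d$ fixed, although for images $d$ is often comparable to $n$. In this paper, we determine the minimax rates of both models jointly in $n$ and $d$, up to powers of $\log n$, under the Euclidean Hölder integral probability metric of every order $\beta>0$. If the target is generated from $\ell$ latent variables by an arbitrary $\alpha$-Hölder map, $\alpha\ge1$, the worst rate over all $d$ is
$$n^{-1/2}+n^{-\frac{\alpha-1+\beta}{2\alpha-2+\ell}}+n^{-\frac{\alpha(\beta\wedge2)}{\ell}}.$$
It agrees with the fixed-dimensional rate exactly when $\ell\le4\alpha$ or $\beta\le\alpha+1+4\alpha(\alpha-1)/\ell$. If the generator also has a $\kappa$-Hölder encoder, as in the BiGAN model, faster rates are possible, and $d$ can affect them even in the Wasserstein-1 distance. The usable smoothness of the encoder falls from $\kappa$ to $\min\{\kappa,2\alpha,\alpha+\ell/2\}$ as $d$ grows to $n$.

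## 1 Introduction

A generative model learns to imitate an unknown distribution from examples. GANs (Goodfellow et al., 2014; Arjovsky et al., 2017) do this by fitting a map from a latent space into the data space until a class of discriminators cannot tell its output from the data. BiGANs (Donahue et al., 2017) also fit an encoder that sends each data point back to its latent code. Their success is usually attributed to the low intrinsic dimension of natural data (Pope et al., 2021).

A substantial theory supports this explanation. Liang (2021) found minimax rates for smooth densities under adversarial losses. Huang et al. (2022) bounded the error of GANs through the Minkowski dimension of the data, and Liu et al. (2021) gave bounds for BiGANs. Chakraborty and Bartlett (2024) treated both models using the Wasserstein dimension $d_\mu$ of Weed and Bach (2019). They obtained Wasserstein-1 rates of roughly $n^{-1/d_\mu}$ for GANs and $n^{-1/(d_\mu+\ell)}$ for BiGANs, together with versions for all Hölder integral probability metrics (IPMs).

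Targets with an $\alpha$-smooth generator were also studied by Schreuder et al. (2021) and Chae (2022). For $(\alpha-1)$-smooth densities on $\alpha$-smooth manifolds of dimension $\ell$, Tang and Yang (2023) established the minimax rate
$$\rho_n=n^{-1/2}+n^{-\frac{\alpha-1+\beta}{2\alpha-2+\ell}}+n^{-\frac{\alpha\beta}{\ell}}.\tag{1}$$
Stéphanovitch et al. (2024) attained it with a GAN for $1\le\beta\le\alpha$, without requiring the support to be a manifold.

These optimality results treat $d$ as a constant, and Chakraborty and Bartlett (2024) point out that their constants may be exponential in $d$. When $d$ is a power of $n$, even a polynomial constant changes the exponent. Wasserstein rates that are essentially free of $d$ are known for densities bounded below on manifolds of positive reach (Divol, 2022; Azangulov et al., 2024). They do not tell us whether the dependence on $d$ in the GAN and BiGAN models comes from the proofs or from the problem. We answer this question by finding the dependence.

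**Contributions.**

- We determine the minimax rate for arbitrary smooth generators, for every order $\beta$ and jointly in $n$ and $d$ (Theorems 6 and 15). No injectivity, reach or density condition is imposed. The rate (1) holds uniformly in $d$ up to a sharp threshold in $\beta$, and beyond it no estimator can achieve this.
- We do the same for the BiGAN model with separate smoothness levels for the decoder and encoder (Theorems 7 and 15). This improves the bound of Chakraborty and Bartlett (2024) even for fixed $d$, and shows that the optimal Wasserstein-1 exponent can depend on $d$.
- We introduce a way to correct the empirical measure by a control variate that depends on the unobserved latent codes. We show that all plausible codes lead to only a short list of essentially different corrections (Lemmas 13 and 14).

**Organization.** Section 2 fixes notation. Section 3 measures how much smoothness survives in high dimension. Section 4 states the assumptions and upper bounds and outlines their proof. Section 5 gives the matching lower bounds, and Section 6 concludes. Complete proofs are in the appendices.

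## 2 Background

**Notations.** Let $I=[0,1)^\ell$ and let $\nu$ be the uniform distribution on $I$. Vectors carry the Euclidean norm and multilinear maps the operator norm. For maps on $I$, $\|\cdot\|_\infty$ is the supremum over $I$. For a signed measure $\lambda$, we write $\lambda f=\int f\,d\lambda$ and $\|\lambda\|_{\mathcal F}=\sup_{f\in\mathcal F}|\lambda f|$, and $F_\sharp\lambda$ is its push-forward. The *log-size* of a finite set is the logarithm of its cardinality. The largest power of two not exceeding $x$ is $\lfloor x\rfloor_2$. An empty maximum is zero, and $n\ge3$.

Constants, including those in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on the parameters $\ell,\alpha,\kappa,\beta,K$ of the model. **They never depend on $n$ or $d$.** The symbols $\precsim$ and $\tilde O$ also allow a constant power of $\log n$.

**Definition 1 (Hölder maps).** For $\gamma>0$, put $q=\lceil\gamma\rceil-1$. The ball $\mathcal H^\gamma(\mathbb R^a,\mathbb R^b,K)$ consists of the maps $F$ with
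$$\|D^iF(x)\|\le K\quad(0\le i\le q),\qquad\|D^qF(x)-D^qF(y)\|\le K\|x-y\|^{\gamma-q}.$$
We write $\mathcal H^\gamma$ for the unit ball of real-valued functions and $\|\lambda\|_\beta=\|\lambda\|_{\mathcal H^\beta}$. A map is *bounded in $C^\gamma$* if it lies in a ball of constant radius.

For $\gamma\ge1$, the chain rule shows that composition preserves boundedness in $C^\gamma$. A map with $\|D^iF\|\lesssim h^{\gamma-i}$ for all $i\le\lceil\gamma\rceil$ and some $h\le1$ is bounded in $C^\gamma$.

The usual Hölder norms are equivalent for fixed $d$, but one has to be chosen before the dependence on $d$ has a meaning. Ours is rotation invariant, and on a bounded ball $\|\cdot\|_1$ is equivalent to the Wasserstein-1 distance uniformly in $d$. Chakraborty and Bartlett (2024) sum over all partial derivatives instead. Their balls lie in constant multiples of ours, so our upper bounds apply to their classes. Our lower bounds are for Definition 1 and do not transfer, since the summed norm gives a much weaker loss for large $d$. For $\beta\ge1$, it places some pairs of point masses at Euclidean distance one within $d^{-1/2}$ of each other.

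### 2.1 Generative Adversarial Networks (GANs)

Given a class $\mathscr G$ of generators and the empirical measure $\hat\mu_n$ of a sample from $\mu$, a GAN minimizes $\|\hat\mu_n-G_\sharp\nu\|_\beta$ over $G\in\mathscr G$. The risk of the result $\hat G$ is $\|\mu-\hat G_\sharp\nu\|_\beta$. As in Liang (2021) and Tang and Yang (2023), we allow $\hat\mu_n$ in this objective to be replaced by a corrected version $\hat\lambda$.

### 2.2 Bidirectional GANs

A BiGAN returns a decoder $\hat D$ and an encoder $\hat E$. Its risk compares two joint laws on $\mathbb R^{d+\ell}$:
$$\mathfrak R(\hat D,\hat E)=\|(\mathrm{id},\hat E)_\sharp\mu-(\hat D,\mathrm{id})_\sharp\nu\|_\beta\ \ge\ \|\mu-\hat D_\sharp\nu\|_\beta.\tag{2}$$

## 3 Effective Smoothness in High Ambient Dimension

Fix $\alpha\ge1$. An $\alpha$-Hölder generator can have $N$ bumps of height $N^{-\alpha/\ell}$. If $N\le d$, these can point in orthogonal directions. The forms $\sum_i\pm x_i^2$ have bounded derivatives of every order on the unit ball, yet they give the bumps arbitrary signs at amplitude $N^{-2\alpha/\ell}$. A form of degree $j$ can handle $N\le d^{j-1}$ bumps, and it does so best when its arguments are bumps at different scales. The next definition records these scales and amplitudes.

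**Definition 2 (Smoothness profiles).** For real $N,m\ge1$ and integers $t\ge0$ and $0\le j<\gamma$, let
$$\epsilon_t(N)=\Big(1\wedge\frac{d^{(t-1)_+}}N\Big)^{1/\ell},\qquad\omega_j^\gamma(N)=\epsilon_j(N)^{\gamma-j}\prod_{t=0}^{j-1}\epsilon_t(N)^\alpha,$$
$$e^\gamma(m)=m^{-\gamma/\ell}\ \vee\ \max_{1\le j<\gamma}\ \max_{1\vee(m/d)\le N\le m}\Big(\frac Nm\Big)^{\frac12+\frac\alpha\ell}\omega_j^\gamma(N).$$

Note that $\omega_0^\gamma(N)=N^{-\gamma/\ell}$ and $\omega_1^\gamma(N)=N^{-(\alpha+\gamma-1)/\ell}$.

**Proposition 3.**

(a) Each $\omega_j^\gamma$ is non-increasing. If $\gamma\ge\alpha$, then $m^{\alpha/\ell}e^\gamma(m)$ is continuous, non-increasing and equal to one at $m=1$. In particular, $e^\alpha(m)=m^{-\alpha/\ell}$.

(b) Changing $N$, $m$ or $d$ by a bounded factor changes the profiles by a bounded factor.

(c) If $d$ is bounded, then $\omega_j^\gamma(N)\asymp N^{-(\gamma+j(\alpha-1))/\ell}$ and $e^\gamma(m)\asymp m^{-\gamma/\ell}$.

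(d) If $N,m\le d$, then $\omega_j^\gamma(N)=N^{-2\alpha/\ell}$ for $j\ge2$, and $e^\gamma(m)=m^{-\min\{\gamma,\,2\alpha,\,\alpha+\ell/2\}/\ell}$.

The profiles give versions of the bounds of Kolmogorov and Tikhomirov (1961) and Dudley (1969) that are uniform in $d$. In both statements, $G:\mathbb R^\ell\to\mathbb R^d$ is bounded in $C^\alpha$ and $1\le m\le n$.

**Theorem 4.** For $\kappa\ge1$, the class $\{f\circ G:f\in\mathcal H^\kappa\}$ has a net in $\|\cdot\|_\infty$ of radius $\precsim e^\kappa(m)$ and log-size $\precsim m$.

**Theorem 5.** Let $\mu=G_\sharp\nu$, and let $\Phi\subset\mathcal H^\beta$ have log-size $\precsim m$. Then
$$\mathbb E\|\hat\mu_n-\mu\|_\Phi\precsim V(m):=\max_{0\le j<\beta}\ \max_{1\le N\le m}\sqrt{N/n}\ \omega_j^\beta(N).$$
For $m=n$, the bound also holds with $\Phi=\mathcal H^\beta$.

## 4 Theoretical Analyses

### 4.1 Assumptions

We study the two models of Chakraborty and Bartlett (2024) with a uniform latent distribution.

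**Assumption A.** The observations are $X_i=G(Z_i)$, where the $Z_i$ are unobserved and i.i.d. from $\nu$, and $G\in\mathcal H^\alpha(\mathbb R^\ell,\mathbb R^d,K)$ with $\alpha\ge1$. We write $\mu=G_\sharp\nu$.

**Assumption B.** Assumption A holds, and $E\circ G=\mathrm{id}$ on $I$ for some $E\in\mathcal H^\kappa(\mathbb R^d,\mathbb R^\ell,K)$ with $\kappa\ge\alpha$.

Under A alone, we set $\kappa=\alpha$. By Proposition 3(a), there is a unique $M\in[1,n]$ with
$$M^{1/\ell}e^\kappa(M)=\sqrt{M/n}.\tag{3}$$
For $\kappa=\alpha$, it is $M=n^{\ell/(2\alpha-2+\ell)}$. Define
$$R_A=\rho_n+\max_{2\le j<\beta}\ \max_{1\le N\le n}\sqrt{N/n}\ \omega_j^\beta(N),$$
$$R_B=n^{-\alpha\beta/\ell}+V(M)+U,\qquad U=\max_{1\le j<\beta}\ \max_{1\le N\le n}(N/n)^{\frac12+\frac\alpha\ell}\,\omega_j^\beta(N).$$
By Proposition 3(a,b), each of $M$, $R_A$ and $R_B$ changes by a bounded factor when $n$ or $d$ does.

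### 4.2 Main Results

**Theorem 6 (Error rate for GANs).** For every $\beta>0$ and all $n,d$, there is an estimate $\hat\lambda$ with $\mathbb E\|\hat\lambda-\mu\|_\beta\precsim R_A$ under Assumption A. If $\hat G$ minimizes $\|\hat\lambda-G'_\sharp\nu\|_\beta$ over a class $\mathscr G$ up to $1/n$, then
$$\mathbb E\|\mu-\hat G_\sharp\nu\|_\beta\le\inf_{G'\in\mathscr G}\|\mu-G'_\sharp\nu\|_\beta+\tilde O(R_A).$$

The infimum vanishes if $\mathscr G$ is the Hölder ball, and it is negligible for a large enough class of ReLU networks.

**Theorem 7 (Error rate for BiGANs).** For every $\beta>0$ and all $n,d$, there is an estimate $(\hat D,\hat E)$ with $\mathbb E\|\mu-\hat D_\sharp\nu\|_\beta\precsim R_B$ under Assumption B. If $\beta\le\kappa$, then also $\mathbb E\,\mathfrak R(\hat D,\hat E)\precsim R_B$.

Section 5 shows that both rates are minimax optimal. They simplify at the two ends of the range of $d$.

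**Corollary 8.** Let $b=\min\{\alpha\beta,\alpha+\beta-1\}$, $\bar\kappa=\min\{\kappa,2\alpha,\alpha+\ell/2\}$ and
$$r(x,y)=n^{-1/2}+n^{-\frac{x-1+\beta}{2x-2+\ell}}+n^{-y/\ell}.$$
Up to constants, the rates are as follows.

| | $d$ bounded | $d\ge n$ |
|---|---|---|
| $R_A$ | $r(\alpha,b)$ | $r(\alpha,\ b\wedge2\alpha)$ |
| $R_B$ | $r(\kappa,b)$ | $r(\bar\kappa,\ b\wedge2\alpha)$ |

**Comparison with fixed-dimensional rates.** The rate $R_A$ is non-decreasing in $d$. Hence (1) holds uniformly in $d$ if and only if
$$\ell\le4\alpha\qquad\text{or}\qquad\beta\le\alpha+1+4\alpha(\alpha-1)/\ell.$$
This includes the whole range $1\le\beta\le\alpha$ of Stéphanovitch et al. (2024). Outside it, the change can be large. For $\ell=40$, $\alpha=2$ and $\beta=20$, the rate is $n^{-1/2}$ for fixed $d$ and $n^{-1/10}$ for $d\ge n$.

**Lipschitz generators.** Let $\alpha=1$, and let $\beta$ be an integer with $2\le\beta\le\ell/2$. Then
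$$R_A\asymp V(n)=n^{-1/\ell}\prod_{i=0}^{\beta-2}\Big(1\wedge\frac{d^i}n\Big)^{1/\ell}.$$
The first two derivatives of the discriminator always improve the rate. The third helps only when $n>d$, the fourth only when $n>d^2$, and so on. For $n\ge d^{\beta-2}$, the optimal prefactor of the familiar rate $n^{-\beta/\ell}$ is $d^{(\beta-1)(\beta-2)/(2\ell)}$, up to logarithms.

**Implications for BiGANs.** Consider the Wasserstein-1 loss with $\ell=4$, $\alpha=2$ and $\kappa=9$. The bound of Chakraborty and Bartlett (2024) is about $n^{-1/8}$. The minimax rate is $n^{-9/20}$ for fixed $d$ and $n^{-2/5}$ for $d\ge n$. Without an encoder, it is $n^{-1/3}$ in both cases.

When $\kappa=\alpha$, the two rows of the table agree, but the models can still differ at intermediate $d$. For $\ell=10$, $\alpha=\kappa=2$, $\beta=5$ and $d=n^{11/12}$, we get $R_A\asymp n^{-49/120}$ and $R_B\asymp n^{-50/120}$. Degenerate generators can therefore be strictly harder to learn than invertible ones, which never happens for fixed $d$.

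### 4.3 Proof of the Main Results

We split the data into three batches. This affects only constants, so we let each batch have $n$ points. The first two batches produce a list of candidate signed measures, and the third selects one. We use the first two only through their roundings $\bar X_i$ to a finite $n^{-\kappa}$-net of the ball of radius $K$. Every choice made from them is thus a function on a finite set, and is measurable.

#### 4.3.1 Error Decomposition

Selection uses the minimum distance method of Yatracos (1985), as in Chae (2022) and Stéphanovitch et al. (2024).

**Lemma 9 (Oracle inequality).** Let $\Lambda$ be a finite list of finite signed measures and $\mathcal F$ a uniformly bounded class. There is a subclass $\Phi\subset\mathcal F$, depending only on $\Lambda$, with $|\Phi|\le|\Lambda|^2$, such that any minimizer $\hat\lambda$ of $\|\lambda-\hat\mu_n\|_\Phi$ over $\Lambda$ satisfies
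$$\|\hat\lambda-\mu\|_{\mathcal F}\le5\min_{\lambda\in\Lambda}\|\lambda-\mu\|_{\mathcal F}+4\|\hat\mu_n-\mu\|_\Phi.$$

#### 4.3.2 Bounding the Misspecification Error

A fixed net of the generator class has log-size growing with $d$. We therefore build lists from the data, in the spirit of sample compression (Ashtiani et al., 2020). For an integer $m\le n$, put $h_m=\lfloor1\wedge(\log n/m)^{1/\ell}\rfloor_2$.

**Lemma 10.** Under A, the first batch determines a list of log-size $\precsim m$ in $\mathcal H^\alpha(\mathbb R^\ell,\mathbb R^d,K)$. With probability at least $1-1/n$, it contains a $G'$ with $\|G'-G\|_\infty\lesssim h_m^\alpha$.

**Lemma 11.** Under B, the first batch determines a list of log-size $\precsim m$ of pairs $(G',E')$ from the two Hölder balls. With probability at least $1-2/n$, one pair satisfies
$$\|G'-G\|_\infty\precsim e^\kappa(m)+n^{-\alpha/\ell},\qquad\|G'\circ E'\circ G-G\|_\infty\lesssim h_n^\alpha,$$
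$$\|E'\circ G-\mathrm{id}\|_{L_1(\nu)}\precsim e^\kappa(m)+n^{-1/\ell}\,m/n.$$

These lists suffice for $\beta\le1$. For $\beta>1$ they are too coarse, and we use their members as control variates. For a power of two $h\le1$, let $T_hF$ denote the map that equals, on each dyadic cube of side $h$, the Taylor polynomial of $F$ of degree $\lceil\alpha\rceil-1$ at its centre. Let $\hat\nu_n$ be the empirical measure of the latent codes of the second batch. If the codes were known, we could use the estimate $\hat\mu_n-H_\sharp\hat\nu_n+H_\sharp\nu$ with $H=T_hG'$. The next lemma bounds its error.

**Lemma 12.** Let $\beta>1$. Let $F,F'$ be fixed maps, bounded in $C^\alpha$, with $\|F-F'\|_\infty\lesssim h^\alpha$, and let $H=T_hF'$. Then
$$\mathbb E\sup_{f\in\mathcal H^\beta}|(\hat\nu_n-\nu)(f\circ F-f\circ H)|\precsim h^{\alp+\beta-1}+\max_{1\le j<\beta}\max_{1\le N\le n}\sqrt{\tfrac Nn}\,(1\wedge hN^{1/\ell})^\alpha\omega_j^\beta(N).$$

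The codes are unknown, and under A a data point may lie near many pieces of $H$. Even so, they affect the estimate through few parameters. The proof uses ball growing (Awerbuch, 1985).

**Lemma 13.** Let $\beta>1$ and $H=T_hG'$, where $G'$ is bounded in $C^\alpha$ and $h^{-\ell}\lesssim n$. Fix $x_1,\dots,x_n\in\mathbb R^d$ and a constant $C$. The set
$$\Big\{\frac1n\sum_{i=1}^n\delta_{H(z_i)}:\ z_i\in I,\ \|H(z_i)-x_i\|\le Ch^\alpha\text{ for all }i\Big\}$$
contains a net in $\|\cdot\|_\beta$ of radius $\precsim h^{\alpha+\beta-1}+1/n$ and log-size $\precsim h^{-\ell}$.

Under B, the learned encoder supplies codes, and it remains to describe their law. Here we use Maurey's empirical method (Pisier, 1981).

**Lemma 14.** Let $\beta>1$. There is a fixed list $\Xi_m$ of signed measures on $\mathbb R^\ell$, of log-size $\precsim m$ and total variation at most $5$, with the following property. If $G'$ is bounded in $C^\alpha$, and $\Theta:I\to\mathbb R^\ell$ satisfies $\|\Theta\|_\infty\le K$ and $\|\Theta-\mathrm{id}\|_{L_1(\nu)}\le\varepsilon$, then
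$$\min_{\xi\in\Xi_m}\|G'_\sharp(\Theta_\sharp\nu-\xi)\|_\beta\precsim\varepsilon\,m^{1/\ell}\sqrt{n/m}\ V(m)+1/n.$$

#### 4.3.3 Generalization Gap

For $\beta>1$, the final lists have log-size $\precsim M$. Theorem 5 then bounds the last term of Lemma 9 by $\tilde O(V(M))$. Equation (3) balances this term against the misspecification error. Appendix C puts the pieces together.

## 5 Minimax Lower Bounds

**Theorem 15.** There are $K_0$ and $d_0$, depending only on $\ell,\alpha,\kappa,\beta$, such that for all $K\ge K_0$, $d\ge d_0$ and $n\ge3$,
$$\inf_{\hat\mu}\ \sup_{\mu\text{ satisfying A}}\mathbb E\|\hat\mu-\mu\|_\beta\gtrsim\frac{R_A}{\log n},\qquad\inf_{\hat\mu}\ \sup_{\mu\text{ satisfying B}}\mathbb E\|\hat\mu-\mu\|_\beta\gtrsim\frac{R_B}{\log n}.$$
The infima are over all probability-measure-valued estimates. By (2), the second bound also holds for the BiGAN risk.

The proof places bumps at the scales $\epsilon_t(N)$ and reads them with a random tensor. Interpolating about $d^{j-1}$ points by a tensor of order $j$ is an idea used by Bubeck et al. (2021). The tensor plays two roles here. As a discriminator, it detects small changes in the target. As part of the encoder, it lets a very smooth $E$ induce a rough density, and this is how $d$ enters the Wasserstein-1 rate.

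## 6 Discussions and Conclusion

We have found when smooth generative models can be learned at a rate independent of the ambient dimension, and what the dependence is otherwise. Smoothness of the generator is a condition on the latent space and keeps its value as $d$ grows. Smoothness of a discriminator or an encoder is a condition on the data space, and for $d\ge n$ at most $2\alpha$ of its derivatives are useful.

The bounds match only up to powers of $\log n$. Our estimates use the model parameters and are not computationally efficient. We also leave open the joint BiGAN risk for $\beta>\kappa$, and the full range of $d$ when the encoder is rougher than the decoder.

# Appendices

## A Proofs from Section 3

### A.1 Proof of Proposition 3

Parts (b)–(d) follow from Definition 2. In (d), each term is a monomial in $N$, so only $N=1$ and $N=m$ matter.

For (a), each $\epsilon_t$ is non-increasing, and hence so are $\omega_j^\gamma(N)$ and, for $j\ge1$, $N^{\alpha/\ell}\omega_j^\gamma(N)$. The terms of $m^{\alpha/\ell}e^\gamma(m)$ are $m^{(\alpha-\gamma)/\ell}$ and $\sqrt{N/m}\,N^{\alpha/\ell}\omega_j^\gamma(N)$. If $m'<m$, replacing $(m,N)$ by $(m',1\vee(Nm'/m))$ preserves the constraints and does not decrease a term. Continuity and the value at $m=1$ are immediate. ∎

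### A.2 A Block Decomposition

Let $\mathcal Z\subset\mathbb R^\ell$ be a half-open cube with integer vertices and bounded side. A map on $\mathcal Z$ has *level $s$* if it is a polynomial of bounded degree on each half-open dyadic cube $Q$ of side $2^{-s}$. Derivatives of such maps are taken cube by cube. Let $p_{Q,\mathbf k}$ be the monomials rescaled from $I$ to $Q$ and extended by zero.

The coefficients of a level-$s$ map in this basis are $O(1)$ times its supremum norm, and its first derivatives are $O(2^s)$ times that norm. For scalar maps, this is the equivalence of norms on a polynomial space. For values in any normed space, it follows by duality.

Let $G$ be bounded in $C^\alpha$, and let $G_s$, $s\ge0$, be level-$s$ maps with $\sup_{\mathcal Z}\|G-G_s\|\lesssim2^{-s\alpha}$. Unless stated otherwise, $G_s=T_{2^{-s}}G$. For $f\in\mathcal H^\gamma$, let $P_{r,z}$ be the Taylor polynomial of $f$ of degree $\lceil\gamma\rceil-1$ at $G(z_r)$, where $z_r$ is the centre of the dyadic cube of side $2^{-r}$ containing $z$.

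A *block of order $j$*, $0\le j<\gamma$, is an integer tuple $b=(s_0,\dots,s_j)$ with $s_0\ge\dots\ge s_{j-1}>s_j\ge0$. Put
$$a_b=2^{-s_j(\gamma-j)}\prod_{t<j}2^{-\alpha s_t},\qquad N_b=\min_{0\le t\le j}2^{s_t\ell}d^{(t-1)_+}.$$

**Lemma 16.** For $f\in\mathcal H^\gamma$, there are functions $f_b$ of level $s_0$ with $|f_b|\lesssim a_b$ and the following properties.

(i) For $r\le s$, $\ P_{r,z}(G_s(z))=\sum_{b:\,s_j\le r,\ s_0\le s}f_b(z)$. In particular, $f\circ G=\sum_bf_b$.

(ii) For each $0\le t\le j$, we can write $f_b(z)=\langle\theta,\Psi(z)\rangle$ with
$$\|\theta\|\lesssim a_b\big(2^{s_t\ell}d^{(t-1)_+}\big)^{1/2},\qquad\|\Psi(z)\|\lesssim1.$$
The map $\Psi$ has level $s_0$, does not depend on $f$, and takes values in a Euclidean space of dimension $\lesssim2^{s_t\ell}d^t$.

*Proof.* Let $\Delta_s=G_s-G_{s-1}$, so that $\|\Delta_s\|\lesssim2^{-s\alpha}$. Let $R_{r,z}=P_{r,z}-P_{r-1,z}$, with $P_{-1,z}=0$. For $r\ge1$, both expansion points lie within $O(2^{-r})$ of $G_r(z)$. Comparing both polynomials with $f$ gives
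$$\|D^jR_{r,z}(G_r(z))\|\lesssim2^{-r(\gamma-j)}.$$
For $r=0$, the same bound follows from boundedness. As a function of $z$, this $j$-linear form has level $r$.

Expand the polynomial $R_{r,z}$ exactly about $G_r(z)$:
$$R_{r,z}(G_s)=\sum_{j<\gamma}\frac1{j!}\sum_{r<s_0,\dots,s_{j-1}\le s}D^jR_{r,z}(G_r)[\Delta_{s_0},\dots,\Delta_{s_{j-1}}].$$
Set $s_j=r$, and let $f_b$ be the sum of the equal terms whose indices are permutations of $(s_0,\dots,s_{j-1})$. Summing over $r$ proves the identity in (i). Since $\sum_ba_b<\infty$, we may let $s$ and then $r$ tend to infinity.

For (ii), leave the first $t$ arguments free. This gives
$$f_b(z)=B(z)\big[2^{\alpha s_0}\Delta_{s_0}(z),\dots,2^{\alpha s_{t-1}}\Delta_{s_{t-1}}(z)\big],$$
where $B$ has level $s_t$ and operator norm $\lesssim a_b$. For $t\ge1$, a $t$-linear form on $\mathbb R^d$ satisfies
$$\|B\|_{\rm HS}^2=\sum_{i_1,\dots,i_{t-1}}\|B[\mathbf e_{i_1},\dots,\mathbf e_{i_{t-1}},\cdot\,]\|^2\le d^{t-1}\|B\|^2.$$
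Let $\theta$ list the $O(2^{s_t\ell})$ coefficients of $B$, with the Hilbert–Schmidt norm. Let $\Psi(z)$ list the tensors $p_{Q,\mathbf k}(z)\bigotimes_{i<t}2^{\alpha s_i}\Delta_{s_i}(z)$. Only $O(1)$ of them are nonzero at each $z$, so the stated bounds hold. ∎

Let $(W,\zeta)$ be a random pair with $W\in\mathcal Z$ and $|\zeta|\le1$. Let $\mathbb P$ be its law and $\mathbb P_m$ the empirical measure of $m$ independent copies. Computing the variance gives $\mathbb E\|(\mathbb P_m-\mathbb P)[\zeta\Psi(W)]\|\lesssim m^{-1/2}$. Together with (ii) and $|f_b|\lesssim a_b$, this yields
$$\mathbb E\sup_{f\in\mathcal H^\gamma}\big|(\mathbb P_m-\mathbb P)[\zeta f_b(W)]\big|\lesssim a_b\sqrt{(N_b\wedge m)/m}.\tag{4}$$
Since $f_b$ and $\Psi$ have level $s_0$, the same holds for $\partial_if_b$ with an extra factor $2^{s_0}$.

If $N_b\ge N$, then $2^{-s_t}\le\epsilon_t(N)$ for every $t\le j$. Summing geometric series gives
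$$\sum_{b\text{ of order }j,\ N_b\ge N}a_b\lesssim\omega_j^\gamma(N).\tag{5}$$

### A.3 Proof of Theorem 4

Take $\gamma=\kappa$ and note that $e^\kappa(m)\ge n^{-\kappa}$. For a large constant $C$, the blocks with $s_0>C\log n$ have total amplitude at most $n^{-\kappa}$. There are $\tilde O(1)$ other blocks, so it suffices to cover each separately.

If $2^{s_0\ell}\le m$ or $dN_b\le m$, Lemma 16(ii) puts $f_b$ in a fixed linear space of dimension $\lesssim m$. A volumetric net of radius $n^{-\kappa}$ then has log-size $\lesssim m\log n$.

Otherwise, $2^{-s_0}<m^{-1/\ell}$ and $N:=N_b\wedge m\in[1\vee(m/d),m]$. If $j=0$, then $a_b\le m^{-\kappa/\ell}$ and the zero function suffices. If $j\ge1$, then $a_b\le(N/m)^{\alpha/\ell}\omega_j^\kappa(N)$.

In the latter case, use Lemma 16(ii) with the $t$ that attains $N_b$. The map $\Psi$ has $O(2^{s_0\ell})$ coefficients of bounded norm. Hence a standard Gaussian vector $g$ satisfies $\mathbb E\sup_z|\langle g,\Psi(z)\rangle|\lesssim\sqrt{\log n}$. Lemma 20, or the zero function if $N=m$, gives a net of log-size at most $m$ and radius $\precsim a_b\sqrt{N/m}\le e^\kappa(m)$. ∎

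### A.4 Proof of Theorem 5

Take $\gamma=\beta$. By Hoeffding's maximal inequality, block $b$ contributes $\lesssim a_b\sqrt{\log(2|\Phi|)/n}$. Combined with (4), this bounds its contribution by $\tilde O\big(a_b\sqrt{(N_b\wedge m)/n}\big)$. For $m=n$, (4) alone gives this bound. Group the blocks by the value of $\lfloor N_b\wedge m\rfloor_2$ and apply (5) to each of the $O(\log n)$ groups. ∎

## B Proofs from Section 4.3

### B.1 Proof of Lemma 9

For each pair $\lambda,\lambda'\in\Lambda$, put in $\Phi$ a function $f\in\mathcal F$ with $|(\lambda-\lambda')f|\ge\frac12\|\lambda-\lambda'\|_{\mathcal F}$. For every $\lambda\in\Lambda$,
$$\|\hat\lambda-\lambda\|_{\mathcal F}\le2\|\hat\lambda-\lambda\|_\Phi\le4\|\lambda-\hat\mu_n\|_\Phi\le4\|\lambda-\mu\|_{\mathcal F}+4\|\hat\mu_n-\mu\|_\Phi.$$
The triangle inequality completes the proof. ∎

### B.2 Proof of Lemma 10

Fix an $n^{-\alpha}$-net of $I$ of log-size $O(\log n)$. For each $m$-tuple $(z_i)$ from it, add to the list one member $G'$ of the Hölder ball with
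$$\max_{i\le m}\|G'(z_i)-\bar X_i\|\le(1+K)n^{-\alpha},$$
if one exists. The log-size is $O(m\log n)$.

For the tuple nearest to $(Z_i)_{i\le m}$, the true $G$ satisfies this condition. The selected $G'$ is therefore within $O(n^{-\alpha})$ of $G$ at $Z_1,\dots,Z_m$. Apply Lemma 19 to $G'-G$. ∎

### B.3 Proof of Lemma 11

Apply Theorem 4 to each coordinate. The maps $E'\circ G$, with $E'$ in the encoder ball, have a net $\mathcal N$ of log-size $L\precsim m$ and radius $\varepsilon\precsim e^\kappa(m)$. We may take $\varepsilon\ge n^{-\kappa}$ to be independent of $G$.

Consider all pairs from the two balls with
$$\max_{i\le n}\|G'(E'(\bar X_i))-\bar X_i\|\le(1+K^2)n^{-\kappa}.$$
The true pair is among them. Let the list be a maximal $(3+2K)\varepsilon$-separated family of such pairs under the pseudometric $\max_i\|E'(\bar X_i)-E''(\bar X_i)\|$. No two members can share an $\varepsilon$-close element of $\mathcal N$, so the log-size is at most $L$.

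By maximality, some member has $\|E'(X_i)-Z_i\|\le C\varepsilon$ for all $i$. At the points $Z_i$, the maps $G'\circ E'\circ G-G$ and $G'-G$ then have norms $O(n^{-\kappa})$ and $O(\varepsilon)$, respectively. Both are bounded in $C^\alpha$, so Lemma 19 gives the first two bounds. On the same event, Lipschitz continuity gives $\|E'\circ G-\mathrm{id}\|_\infty\lesssim\varepsilon+h_n$.

For $F\in\mathcal N$, let $S_F=\{z\in I:\|F(z)-z\|>(C+1)\varepsilon\}$. By a union bound, with probability at least $1-1/n$, every $S_F$ that contains no $Z_i$ has volume at most $(L+\log n)/n$. This applies to the net element closest to $E'\circ G$. Outside its set $S_F$, we have $\|E'(G(z))-z\|\lesssim\varepsilon$. Thus the $L_1$ norm is $\lesssim\varepsilon+h_n(L+\log n)/n$, which is the third bound. ∎

### B.4 Proof of Lemma 12

Write $h=2^{-r}$. Apply Lemma 16 to $F$, using $H$ as the approximation at level $r$. On the segment from $F(z)$ to $H(z)$, the gradient of $f-P_{r,z}$ is $O(h^{\beta-1})$. By Lemma 16(i),
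$$f\circ F-f\circ H=O(h^{\alpha+\beta-1})+\sum_{b:\,s_j\le r<s_0}f_b.$$
Every block in this sum has order $j\ge1$ and satisfies $2^{-s_0}\le h$. This restriction improves (5) by the factor $(1\wedge hN^{1/\ell})^\alpha$. Use (4) with $m=n$ and group the blocks as in Appendix A.4. ∎

### B.5 Proof of Lemma 13

We may assume the set is nonempty. Let $J=h^{-\ell}$. For each of the $J$ dyadic cubes $Q$ of side $h$, define the *patch*
$$S_Q=\{x:\operatorname{dist}(x,H(Q))\le Ch^\alpha\}.$$
Each patch has diameter at most $D\asymp h$, and every $x_i$ lies in a patch.

**A partition with few incidences.** Initially, all patches are active. Choose a point $c$ in an active patch, and let $k_i$ be the number of active patches contained in the closed ball $B(c,iD)$. Since $1\le k_1$ and $k_i\le J$, some $i\le1+\log_2J$ has $k_{i+1}\le2k_i$. Create a cell $\Omega$, with centre $c$, by removing all earlier cells from $B(c,iD)$. Deactivate the $k_i$ patches contained in this ball, and repeat until none are active.

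A patch deactivated earlier is covered by earlier cells and misses $\Omega$. An active patch meeting $\Omega$ lies in $B(c,(i+1)D)$. So $\Omega$ meets at most $2k_i$ patches. Each patch is deactivated once, and hence at most $2J$ pairs $(\Omega,Q)$ have $\Omega\cap S_Q\ne\emptyset$. The cells cover all patches and have radius $O(h\log n)$.

**The net.** For an admissible tuple $z=(z_i)$, record the moments
$$\frac1n\sum_{i:\,x_i\in\Omega}p_{Q,\mathbf k}(z_i),\qquad|\mathbf k|\le\lceil\alpha\rceil\lceil\beta\rceil,$$
rounded to multiples of $1/(nJ)$. They vanish unless $\Omega$ meets $S_Q$. The set of records therefore has log-size $O(J\log n)$. Keep one tuple for each record that occurs.

Suppose $z$ and $z'$ have the same record, and let $f\in\mathcal H^\beta$. Let $P_\Omega$ be the Taylor polynomial of $f$ at the centre of $\Omega$. If $x_i\in\Omega$, then $H(z_i)$ and $H(z_i')$ are within $O(h\log n)$ of that centre and within $2Ch^\alpha$ of each other. Hence
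$$|(f-P_\Omega)(H(z_i))-(f-P_\Omega)(H(z_i'))|\lesssim(h\log n)^{\beta-1}h^\alpha.$$
On each $Q$, the function $P_\Omega\circ H$ is a bounded polynomial of degree at most $\lceil\alpha\rceil\lceil\beta\rceil$, so its coefficients are bounded. Equality of the records gives
$$\Big|\frac1n\sum_\Omega\sum_{i:\,x_i\in\Omega}\big(P_\Omega(H(z_i))-P_\Omega(H(z_i'))\big)\Big|\lesssim J\cdot\frac1{nJ}.$$
Adding the two bounds proves the lemma. ∎

### B.6 Proof of Lemma 14

Let $\mathcal Z=[-\lceil K\rceil-1,\lceil K\rceil+1)^\ell$. Let $\Xi_m$ consist of the measures $\nu+\frac2m\sum_{i=1}^m(\delta_{v_i}-\delta_{w_i})$, with $v_i,w_i$ in a fixed $1/n$-net of $\mathcal Z$ of log-size $O(\log n)$.

Cut the segment from $z$ to $\Theta(z)$ into $\lceil\|\Theta(z)-z\|/\varepsilon\rceil$ equal pieces. The $\nu$-average number of pieces is at most $2$. After adding pieces of length zero, we obtain a random pair $(v,w)$ in $\mathcal Z$ with
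$$\|v-w\|\le\varepsilon,\qquad\Theta_\sharp\nu-\nu=2\,\mathbb E(\delta_v-\delta_w).$$
Draw $m$ independent copies of this pair. Rounding them to the net costs $O(1/n)$, so it suffices to bound
$$\mathbb E\sup_{f\in\mathcal H^\beta}\big|(\mathbb P_m-\mathbb P)[f(G'(v))-f(G'(w))]\big|.\tag{6}$$

First let $\alpha>1$, and apply Lemma 16 to $G'$. Differentiate (i) with $r=s$ and let $s\to\infty$. The left side tends to $Df(G')[\partial_iG']$, and $\sum_b2^{s_0}a_b<\infty$ because $\alpha,\beta>1$. Thus $\partial_i(f\circ G')=\sum_b\partial_if_b$ at every point of $\mathcal Z$, and
$$f(G'(v))-f(G'(w))=\sum_{i=1}^\ell\sum_b\int_0^1(v-w)_i\,\partial_if_b(w+\tau(v-w))\,d\tau.$$
By the derivative version of (4), the quantity (6) is
$$\lesssim\varepsilon\sum_b2^{s_0}a_b\sqrt{(N_b\wedge m)/m}.$$
The weight $2^{s_0}$ multiplies the right side of (5) by $N^{1/\ell}\le m^{1/\ell}$. Grouping the blocks as before proves the claim.

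If $\alpha=1$, mollify $G'$ at scale $1/n$, at a cost of $O(1/n)$. The result has first derivatives $O(1)$ and second derivatives $O(n)$, so it is bounded in $C^{\alpha'}$ for $\alpha'=1+1/\log n$. The argument above is uniform over $\alpha'\in(1,2]$, except that the geometric series in $s_0$ costs $O(1/(\alpha'-1))=O(\log n)$. The profiles for $\alpha'$ are no larger than those for $\alpha=1$. ∎

## C Proofs of the Main Results (Section 4.2)

We first construct $\hat\lambda$ in each model. All candidates have bounded total variation, so the failure events in Lemmas 10 and 11 contribute $O(1/n)$. Let $\bar\mu_n$ be the empirical measure of the rounded second batch.

### C.1 Assumption A with $\beta>1$

Let $m=\lceil M\rceil$ and $h=h_m$. For each $G'$ from Lemma 10, put $H=T_hG'$. Take the net of Lemma 13 for the rounded second batch, with a sufficiently large $C$. Let $\Lambda$ contain $\bar\mu_n$ and all the measures
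$$\bar\mu_n-\lambda'+H_\sharp\nu,\qquad\lambda'\text{ in the net for }H.$$
Its log-size is $\precsim M$.

Condition on the first batch, and take a $G'$ with $\|G'-G\|_\infty\lesssim h^\alpha$. The true codes of the second batch are admissible in Lemma 13, so some $\lambda'$ is within $\tilde O(h^{\alpha+\beta-1}+1/n)$ of $H_\sharp\hat\nu_n$. Moreover,
$$(\bar\mu_n-H_\sharp\hat\nu_n+H_\sharp\nu-\mu)f=(\hat\nu_n-\nu)(f\circ G-f\circ H)+O(1/n).$$
Apply Lemma 12 to this term. Then apply Lemma 9 and Theorem 5 to the third batch. We obtain
$$\mathbb E\|\hat\lambda-\mu\|_\beta\precsim M^{-(\alpha+\beta-1)/\ell}+V(M)+\max_{1\le j<\beta}\max_{1\le N\le n}\sqrt{N/n}\,\omega_j^\beta(N).$$
The first term is at most $\rho_n$. The terms with $j=0$ and $j=1$ are monomials in $N$, and their values at the endpoints are also at most $\rho_n$. The total is therefore $\precsim R_A$.

### C.2 Assumption B with $\beta>1$

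Let $m=\lceil M\rceil$. Let $\Lambda$ consist of the measures
$$\lambda=\bar\mu_n-(G'\circ E')_\sharp\bar\mu_n+G'_\sharp\xi,$$
where $(G',E')$ is from Lemma 11 and $\xi\in\Xi_m$. Its log-size is $\precsim M$.

Condition on the first batch, and take the pair guaranteed by Lemma 11. Put $\Theta=E'\circ G$ and $F=G'\circ\Theta$. Then
$$(\lambda-\mu)f=(\hat\nu_n-\nu)(f\circ G-f\circ F)+(\xi-\Theta_\sharp\nu)(f\circ G')+O(1/n).$$
Apply Lemma 12 to $G$ and to $F$, both with $H=T_{h_n}G$. The expected supremum of the first term is $\precsim U$, since $h_n^{\alpha+\beta-1}\precsim\omega_1^\beta(n)\le U$.

By (3), $n^{-1/\ell}M/n\le M^{-1/\ell}\sqrt{M/n}=e^\kappa(M)$. So Lemma 14 applies with $\varepsilon\precsim e^\kappa(M)$. Using (3) again, some $\xi$ makes the second term $\precsim V(M)$ uniformly in $f$. Lemma 9 and Theorem 5 now give $\mathbb E\|\hat\lambda-\mu\|_\beta\precsim R_B$.

### C.3 Both Assumptions with $\beta\le1$

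Let $\rho$ range over the powers of two in $[n^{-\alpha/\ell},1]$, and put
$$\mathcal B_\rho=\{f:|f|\le\rho^\beta,\ \operatorname{Lip}(f)\le\rho^{\beta-1}\}\subset2\mathcal H^\beta.$$
For $f\in\mathcal H^\beta$, the function $f_\rho(x)=\inf_y\{f(y)+\rho^{\beta-1}\|x-y\|\}$ is $\rho^{\beta-1}$-Lipschitz and satisfies $0\le f-f_\rho\le\rho^\beta$. Telescoping over $\rho$ shows that every probability measure $\lambda$ satisfies
$$\|\lambda-\mu\|_\beta\lesssim n^{-\alpha\beta/\ell}+\sum_\rho\|\lambda-\mu\|_{\mathcal B_\rho}.\tag{7}$$

For $m\in[M,n]$, let $\bar e(m)=e^\kappa(M)(M/m)^{\alpha/\ell}$. Proposition 3(a) gives $e^\kappa(m)\le\bar e(m)\le m^{-\alpha/\ell}$. Lemma 10 or 11 provides a list of measures $G'_\sharp\nu$ of log-size $\precsim m$. Its best member has $\mathcal B_\rho$-error
$$\precsim\rho^{\beta-1}\big(\bar e(m)+n^{-\alpha/\ell}\big)\le\rho^{\beta-1}\bar e(m)+n^{-\alpha\beta/\ell}.$$
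Let $\hat\lambda_\rho$ be selected from this list by Lemma 9 with $\mathcal F=\mathcal B_\rho$, where $m$ is chosen as follows.

If $\rho\ge M^{-1/\ell}$, take $m=M$. By (3), $\rho^{\beta-1}\bar e(M)\le M^{-\beta/\ell}\sqrt{M/n}\le V(M)$. The selection error is $\precsim V(M)$ by Theorem 5.

Otherwise, choose $m\in[M,n]$ with $\bar e(m)\sqrt{n/m}=\rho$. This is possible because the left side decreases from $M^{-1/\ell}$ to at most $n^{-\alpha/\ell}$. By Hoeffding's inequality, the selection error is $\precsim\rho^\beta\sqrt{m/n}$, and
$$\rho^{\beta-1}\bar e(m)=\rho^\beta\sqrt{m/n}=\bar e(m)^\beta(m/n)^{(1-\beta)/2}.$$
The last expression is a monomial in $m$. It is at most $V(M)$ at $m=M$ and at most $n^{-\alpha\beta/\ell}$ at $m=n$.

Finally, let $\hat\lambda$ minimize $\sum_\rho\|\lambda-\hat\lambda_\rho\|_{\mathcal B_\rho}$ over probability measures, up to $1/n$. Comparing with $\lambda=\mu$ and using (7) gives
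$$\mathbb E\|\hat\lambda-\mu\|_\beta\precsim V(M)+n^{-\alpha\beta/\ell}.$$
This equals $R_B$ under B and is of order $R_A$ under A.

### C.4 Proofs of Theorems 6 and 7 and Corollary 8

The triangle inequality gives
$$\|\mu-\hat G_\sharp\nu\|_\beta\le\inf_{G'\in\mathscr G}\|\mu-G'_\sharp\nu\|_\beta+2\|\hat\lambda-\mu\|_\beta+1/n,$$
which proves Theorem 6.

For Theorem 7, minimize over the generators that satisfy B, and let $\hat E$ be an encoder of the minimizer $\hat D$. Then $(\hat D,\mathrm{id})_\sharp\nu=(\mathrm{id},\hat E)_\sharp\hat D_\sharp\nu$. If $\beta\le\kappa$ and $\psi\in\mathcal H^\beta$, the function $x\mapsto\psi(x,\hat E(x))$ is bounded in $C^\beta$. Hence $\mathfrak R(\hat D,\hat E)\lesssim\|\mu-\hat D_\sharp\nu\|_\beta$.

For Corollary 8, Proposition 3(c,d) gives $M\asymp n^{\ell/(2x-2+\ell)}$, where $x=\kappa$ for bounded $d$ and $x=\bar\kappa$ for $d\ge n$. Every remaining term is a monomial in $N$ up to constants, and we evaluate it at the endpoints. When $d\ge n$, the terms of $V(M)$ with $j\ge2$ are at most $n^{-1/2}\vee n^{-2\alpha/\ell}$. ∎

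## D Proofs from Section 5

Since changing $d$ by a bounded factor does not affect the rates, it suffices to build the examples in dimension $O(d)$. For $d\ge d_0$, we then use the construction with $\lfloor cd\rfloor$ in place of $d$, for a small constant $c$, and pad with zeros. All generators and encoders below have constant Hölder norms, and these determine $K_0$.

Fix a power of two $c_0\le1/(8\ell(\beta\vee\kappa))$. Let $\mathcal V_m$ be the family of dyadic cubes in $I$ of side $c_0\lfloor m^{-1/\ell}\rfloor_2$. A *bump* is a fixed smooth function $\phi$, compactly supported in $(0,1)^\ell$, with $|\phi|\le1$. Its copy on a cube $v$, with the same height, is $\phi_v$.

### D.1 Smooth Functions with Prescribed Signs

**Lemma 17.** Let $\gamma\in\{\beta,\kappa\}$, $1\le j<\gamma$, $1\le N\le n$, and let $p\ge2^\ell d$ be an integer. Let $\mathcal U$ be the family of dyadic cubes in $I$ of side $\lfloor N^{-1/\ell}\rfloor_2$. There are a union $\mathcal C$ of cubes of $\mathcal V_N$ with volume at least $3/4$, and a map $Y':\mathbb R^\ell\to\mathbb R^{(j-1)p}$, bounded in $C^\alpha$ and constant on each $u\cap\mathcal C$, with the following property.

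Suppose the vectors $a_u\in\mathbb R^p$, $u\in\mathcal U$, have independent symmetric entries bounded by $p^{-1/2}$. With probability at least $1-n^{-2}$, there is a function $f(z,y,y')$ in $\mathcal H^\gamma$ that vanishes when $y=0$ and satisfies
$$f(z,y,Y'(z))=\frac{c\,N^{\alpha/\ell}\omega_j^\gamma(N)}{\sqrt{\log n}}\,\langle a_u,y\rangle\qquad(z\in u\cap\mathcal C,\ \|y\|\le N^{-\alpha/\ell}).$$
Here $c>0$ is a constant. If $N\le d^{j-1}$, then $f$ does not depend on its first argument.

*Proof.* Write $\epsilon_t=\epsilon_t(N)$. For $1\le t\le j$, call the dyadic cubes in $I$ of side $\lfloor\epsilon_t\rfloor_2$ *generation $t$*. Generation $1$ is $\mathcal U$. A cube of generation $t+1$ contains at most $2^\ell d$ cubes of generation $t$. Give these distinct labels $i_t(Q)\in\{1,\dots,p\}$. For $u\in\mathcal U$, write $i_t(u)$ for the label of its ancestor in generation $t$.

The *core* of a cube is obtained by removing a boundary layer of relative width $c_0$. Let $\chi_Q$ be the copy on $Q$ of a bump that equals one on the core. Let $\mathcal C$ be the set of points lying in a core in every generation. Its volume is at least $1-2\ell jc_0\ge3/4$. Define
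$$Y'=(Y'_1,\dots,Y'_{j-1}),\qquad Y_t'(z)=\epsilon_t^\alpha\sum_{Q\text{ of generation }t}\chi_Q(z)\,\mathbf e_{i_t(Q)}.$$
This map is bounded in $C^\alpha$, and $Y_t'=\epsilon_t^\alpha\mathbf e_{i_t(u)}$ on $u\cap\mathcal C$.

For each $Q$ of generation $j$, define the $j$-linear form
$$S_Q(y,y')=\sum_{u\subset Q}\langle a_u,y\rangle\prod_{t=1}^{j-1}(y_t')_{i_t(u)}.$$
Different $u\subset Q$ have different label sequences, so the entries of $S_Q$ are independent. For fixed unit arguments, Hoeffding's inequality gives $\mathbb P(|S_Q|>x)\le2e^{-px^2/2}$. The operator norm is at most twice the maximum over a $1/(2j)$-net in each argument. Therefore
$$\mathbb P(\|S_Q\|>x)\le2(1+4j)^{jp}e^{-px^2/8}.$$
There are $O(n)$ cubes $Q$. With probability at least $1-n^{-2}$, all of them satisfy $\|S_Q\|\lesssim\sqrt{\log n}$.

Let $\psi$ be a fixed smooth, compactly supported function that equals one on $[0,j]$. Put
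$$f(z,y,y')=\frac{c\,\epsilon_j^{\gamma-j}}{\sqrt{\log n}}\ \psi\Big(\frac{\|y\|^2+\|y'\|^2}{\epsilon_j^2}\Big)\sum_{Q\text{ of generation }j}\chi_Q(z)S_Q(y,y').$$
The summands have disjoint supports and are homogeneous of degree $j$ in $(y,y')$. Rescaling by $\epsilon_j$ shows that $\|D^if\|\lesssim c\,\epsilon_j^{\gamma-i}$ for $i\le\lceil\gamma\rceil$. Thus $f\in\mathcal H^\gamma$ for small $c$.

At the points in the statement, both cutoffs equal one, and $S_Q(y,Y'(z))=\langle a_u,y\rangle\prod_{t=1}^{j-1}\epsilon_t^\alpha$. This gives the identity. If $N\le d^{j-1}$, then $\epsilon_j=1$ and there is only one $Q$, so we omit the factor $\chi_Q(z)$. ∎

**Lemma 18.** Let $\gamma\in\{\beta,\kappa\}$ and $1\le m\le n$. Let $\phi$ be a bump, and let $A$ be any term in the maximum defining $e^\gamma(m)$. There are a family $\mathcal V'$ containing at least three quarters of $\mathcal V_m$, and a random map $Y:\mathbb R^\ell\to\mathbb R^{O(d)}$, bounded in $C^\alpha$, with the following property. For each $\tau\in\{0,\pm1\}^{\mathcal V'}$, with probability at least $1-n^{-2}$, some $f\in\mathcal H^\gamma$ satisfies
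$$f(z,Y(z))=\frac{cA}{\sqrt{\log n}}\sum_{v\in\mathcal V'}\tau_v\phi_v(z)\qquad(z\in I),$$
where $c\asymp1$. For $A=m^{-\gamma/\ell}$, this holds surely.

*Proof.* If $A=m^{-\gamma/\ell}$, take $Y=0$ and $\mathcal V'=\mathcal V_m$, and define $f$ by the right side.

Otherwise, $A$ corresponds to a pair $(j,N)$ with $m/d\le N\le m$. Use Lemma 17 for this pair, and let $\mathcal V'$ consist of the cubes contained in $\mathcal C$. Each $u\in\mathcal U$ contains $k\asymp m/N\lesssim d$ cubes of $\mathcal V_m$. Choose $p\asymp d$ to be a multiple of $k$, and assign these $k$ cubes disjoint sets of $p/k$ coordinates.

Let $g_v$ have independent random entries $\pm\sqrt{k/p}$ on its coordinates and zeros elsewhere. Within each $u$, the vectors $g_v$ are orthonormal. Put
$$Y=\Big(m^{-\alpha/\ell}\sum_{v\in\mathcal V'}\phi_vg_v,\ Y'\Big),\qquad a_u=k^{-1/2}\sum_{v\in\mathcal V',\,v\subset u}\tau_vg_v.\tag{8}$$
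Lemma 17 gives the identity on $\mathcal C$. Outside $\mathcal C$, both sides vanish. ∎

Note that $A=\omega_j^\gamma(m)$ is allowed for every $0\le j<\gamma$.

### D.2 Proof of Theorem 15

We use the following Bayesian bound. Let $\mu_\sigma$ be a random target, and reveal information that includes the data. Suppose $\sigma$ and $\sigma'$ are conditionally i.i.d. given this information. The triangle inequality shows that every estimate satisfies
$$\mathbb E\|\hat\mu-\mu_\sigma\|_\beta\ge\tfrac12\,\mathbb E\|\mu_\sigma-\mu_{\sigma'}\|_\beta.\tag{9}$$
The random vectors $g$ below are always revealed, and they are independent of $(\sigma,\sigma')$.

Fix a nonzero bump $\phi\ge0$ such that $\phi'=\partial_1\phi$ is also a bump. Fix a smooth, compactly supported map $\iota:\mathbb R^\ell\to\mathbb R^\ell$ that is the identity on $I$.

**Step 1: the term $V(M)$ under B.** Fix $1\le N\le M$ and $0\le j<\beta$. Apply Lemma 18 twice with $m=N$. The first application uses $(\gamma,A)=(\kappa,e^\kappa(N))$ and the bump $\phi$, and gives a map $Y^{(1)}$. The second uses $(\gamma,A)=(\beta,\omega_j^\beta(N))$ and the bump $\phi'$, and gives $Y^{(2)}$. Let $\mathcal V$ be the intersection of the two families. It contains at least half of $\mathcal V_N$, and its cubes have side $h\asymp N^{-1/\ell}$.

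For independent uniform signs $(\sigma_v)_{v\in\mathcal V}$, put
$$\Theta_\sigma(w)=w+\eta h\sum_{v\in\mathcal V}\sigma_v\phi_v(w)\,\mathbf e_1,\qquad\eta=\frac14\sqrt{\frac N{n\log n}}.$$
This is a diffeomorphism that preserves each cube of $\mathcal V$ and fixes all other points. For $Z\sim\nu$, the variable $W=\Theta_\sigma^{-1}(Z)$ has density $1+\eta\sum_v\sigma_v\phi_v'$ on $I$. Define
$$G_0=(\iota,Y^{(1)},Y^{(2)}),\qquad G_\sigma=G_0\circ\Theta_\sigma^{-1},\qquad\mu_\sigma=(G_\sigma)_\sharp\nu.$$

Since $N\le M$, equation (3) and Proposition 3(a) give
$$\eta h\lesssim e^\kappa(N)/\sqrt{\log n}\lesssim h^\alpha.$$
After rescaling a cube to unit size, $\Theta_\sigma^{-1}$ differs from the identity by $O(\eta)$ in each fixed number of derivatives. Hence $\Theta_\sigma^{-1}-\mathrm{id}$, and therefore $G_\sigma$, is bounded in $C^\alpha$.

With probability at least $1-n^{-2}$, the first application of Lemma 18, with $\tau=\sigma$, provides a function $f^{(1)}$. For a suitable $0\le c'\lesssim1$, the map
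$$E(z,y^{(1)},y^{(2)})=\iota(z)+c'f^{(1)}(z,y^{(1)})\,\mathbf e_1$$
is bounded in $C^\kappa$ and satisfies $E\circ G_0=\Theta_\sigma$ on $I$. Then $E\circ G_\sigma=\mathrm{id}$ on $I$, so B holds. The loss is at most $2$, so the exceptional event costs at most $2n^{-2}$.

Reveal $W_1,\dots,W_n$, and draw $\sigma'$ from the posterior. Flipping one sign changes their joint law by a Kullback–Leibler divergence of at most $8n\eta^2h^\ell\le1/2$. By Pinsker's inequality, every randomized guess of $\sigma_v$ is wrong with probability at least $1/4$. In particular, $\mathbb P(\sigma_v\ne\sigma_v')\ge1/4$.

Given $(\sigma,\sigma')$, the second application of Lemma 18 provides, with probability at least $1/2$, a function $f\in\mathcal H^\beta$ with
$$(\mu_\sigma-\mu_{\sigma'})f=\frac{c\,\eta\,\omega_j^\beta(N)}{\sqrt{\log n}}\sum_{v\in\mathcal V}(1-\sigma_v\sigma_v')\int(\phi_v')^2.$$
Since $|\mathcal V|h^\ell\ge1/2$, inequality (9) bounds the minimax risk below by
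$$c\sqrt{N/n}\ \omega_j^\beta(N)/\log n-2n^{-2}.$$
For $N=1$ and $j=0$, both applications can use the sure case of Lemma 18. The minimax risk is then $\gtrsim n^{-1/2}/\log n$ with nothing subtracted. This absorbs the term $2n^{-2}$ in general and proves the bound $V(M)/\log n$.

**Step 2: the term $U$ under B.** Fix $1\le j<\beta$ and $1\le N\le n$. Apply Lemma 17 with $\gamma=\beta$ and $p=2^\ell d$. Let $\mathcal V$ consist of the cubes of $\mathcal V_n$ contained in $\mathcal C$, so that $|\mathcal V|\asymp n$. Let the $g_u$ be independent and uniform on $\{\pm p^{-1/2}\}^p$. For independent uniform signs $\sigma_v$, put
$$G_\sigma=\Big(\iota,\ n^{-\alpha/\ell}\sum_{u\in\mathcal U}\ \sum_{v\in\mathcal V,\,v\subset u}\sigma_v\phi_v\,g_u,\ Y'\Big).$$
Assumption B holds with the encoder $(z,y,y')\mapsto\iota(z)$.

Reveal the latent codes and the signs of the cubes that contain a code. Obtain $\sigma'$ by resampling the other signs. Each cube is empty with probability $\gtrsim1$.

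Let $D_u=\sum_{v\subset u}(\sigma_v-\sigma_v')$, and let $k_u\lesssim n/N$ be the number of empty cubes of $\mathcal V$ in $u$. By Khintchine's inequality,
$$\sum_u\mathbb E|D_u|\gtrsim\sum_u\mathbb E\sqrt{k_u}\gtrsim\sqrt{N/n}\sum_u\mathbb Ek_u\gtrsim\sqrt{nN}.$$
Given $(\sigma,\sigma')$, use Lemma 17 with $a_u=\operatorname{sign}(D_u)g_u$. With probability at least $1/2$, it provides an $f\in\mathcal H^\beta$ with
$$(\mu_\sigma-\mu_{\sigma'})f\gtrsim\frac{(N/n)^{\alpha/\ell}\,\omega_j^\beta(N)}{n\sqrt{\log n}}\sum_u|D_u|.$$
Inequality (9) now gives the bound $U/\sqrt{\log n}$.

**Step 3: the term $n^{-\alpha\beta/\ell}$ under B.** For $\beta>1$, this term is at most $\omega_1^\beta(n)\le U$. For $\beta\le1$, we perturb the support as in Tang and Yang (2023). Let
$$y_\sigma=n^{-\alpha/\ell}\sum_{v\in\mathcal V_n}\sigma_v\phi_v,\qquad G_\sigma=(\iota,y_\sigma),$$
and define the encoder and $\sigma'$ as in Step 2. Since $y_{\sigma'}$ is $O(1)$-Lipschitz, the function $f(z,y)=c(1\wedge|y-y_{\sigma'}(z)|)^\beta$ lies in $\mathcal H^\beta$. We have $\mu_{\sigma'}f=0$. The two sign vectors differ on a constant fraction of the cubes in expectation, so $\mathbb E\,\mu_\sigma f\gtrsim n^{-\alpha\beta/\ell}$. This completes the bound under B.

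**Step 4: Assumption A.** Model B with $\kappa=\alpha$ is a submodel of A. It supplies $\rho_n$ and every $\omega_j^\beta(n)$ with $j\ge2$. The function $\sqrt N\,\omega_j^\beta(N)$ is a monomial for $N\ge d^{j-1}$, so it remains only to treat $N\le n\wedge d^{j-1}$.

Repeat Step 1 with $G_0=Y^{(2)}$ alone and with $\mathcal V$ equal to its family of cubes. By the last assertion of Lemma 17, the discriminator does not need the coordinate $z$.

The condition $N\le M$ was used only to verify the model assumptions, and A now holds without it. Indeed, in (8), the component $Y'$ is constant on each cube of $\mathcal V$, so $Y'\circ\Theta_\sigma^{-1}=Y'$. The other component of $G_\sigma$ is
$$N^{-\alpha/\ell}\sum_{v\in\mathcal V}(\phi_v'\circ\Theta_\sigma^{-1})\,g_v.$$
Its derivatives of order $i$ are $O(h^{\alpha-i})$ because $\eta\le1/4$. Thus $G_\sigma$ is bounded in $C^\alpha$. The rest of Step 1 gives the lower bound $\sqrt{N/n}\,\omega_j^\beta(N)/\log n$. ∎

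## E Supporting Results

The first lemma is a standard sampling inequality (compare Narcowich et al., 2005). We include the proof to show that its constant does not depend on $d$.

**Lemma 19.** Let $Z_1,\dots,Z_m$ be i.i.d. from $\nu$, with $m\le n$. With probability at least $1-1/n$, every point of $I$ is within $O(h_m)$ of some $Z_i$. On this event, every $F$ bounded in $C^\alpha$ satisfies
$$\|F\|_\infty\lesssim h_m^\alpha+\max_{i\le m}\|F(Z_i)\|.$$

*Proof.* The first claim is a union bound over a grid whose side is a large constant multiple of $h_m$.

For the second, let $C$ be a large constant. If $Ch_m>1$, the bound is trivial. Otherwise, take any cube $Q\subset[0,1]^\ell$ of side $Ch_m$, and let $P$ be the Taylor polynomial of $F$ at its centre. Every point of $Q$ is within $O(h_m)$ of a sample point in $Q$, with a constant that does not depend on $C$. The derivative bound for polynomials gives
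$$\sup_Q\|P\|\le\max_{Z_i\in Q}\|P(Z_i)\|+O(1/C)\sup_Q\|P\|.$$
Absorb the last term and use $\sup_Q\|F-P\|\lesssim h_m^\alpha$. ∎

**Lemma 20 (Dual Sudakov inequality; Pajor and Tomczak-Jaegermann, 1986).** Let $\|\cdot\|_*$ be a seminorm on a finite-dimensional Euclidean space, and let $g$ be a standard Gaussian vector. For $m\ge1$, the Euclidean unit ball has a net in $\|\cdot\|_*$ of log-size at most $m$ and radius $C\,\mathbb E\|g\|_*/\sqrt m$, where $C$ is an absolute constant.
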